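\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\mr}{\mathbb{R}}
\newcommand{\ms}{\mathbb{S}}
\newcommand{\hm}{\mathcal{H}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Contractions and spectra of homogeneous weights]{A contraction theorem and sharp spectral comparison for Gaussian measures with log-concave homogeneous weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $w$ be a positive log-concave weight, homogeneous of real degree $\alpha\ge0$, on an open convex cone $\Sigma\ne\mr^n$, $n\ge2$. We construct a homogeneous, norm-preserving, $1$-Lipschitz map of the closed half-space onto $\overline\Sigma$ which carries $x_n^\alpha\,dx$ to a multiple of $w\,dx$. It follows that, among all such weights of degree $\alpha$, the monomial $x_n^\alpha$ minimizes every Neumann eigenvalue of the weighted Gaussian measure, and that up to rotations and constant factors it is the only weight which does so. It also minimizes every Neumann eigenvalue of the weighted spherical cross-section. The map is obtained from a regularized weighted inverse mean curvature flow and an induction on the dimension.
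\end{abstract}
\maketitle

\section{Introduction}

Let $n\ge2$, let $\Sigma\subset\mr^n$ be a nonempty open convex cone, and let $w:\Sigma\to(0,\infty)$. Our standing assumption is that, for some real number $\alpha\ge0$,
\[
\Sigma\neq\mr^n,\qquad \log w\ \text{is concave},\qquad w(tx)=t^\alpha w(x)\quad(t>0,\ x\in\Sigma).\tag{H}\label{H}
\]
The weight need not be smooth, and it need not vanish on $\p\Sigma$. The following weights satisfy \eqref{H} when their exponents are nonnegative:
\begin{itemize}
\item \emph{Monomial and Dunkl weights}, on an orthant and on a Weyl chamber;
\item \emph{Powers of the distance to the boundary}, on any $\Sigma\ne\mr^n$;
\item \emph{Powers of the determinant}, on the cone of positive definite matrices.
\end{itemize}
The simplest example is $x_n^\alpha$ on $\mr^n_+=\{x_n>0\}$, which we call the \emph{model weight}. We write
\[
d\mu_w=\frac{w(x)e^{-|x|^2/2}\,dx}{\int_\Sigma w(x)e^{-|x|^2/2}\,dx},\qquad
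\mathbf L_w=\Delta-x\cdot\nabla+\nabla\log w\cdot\nabla,
\]
and we denote by $\mu_\alpha$ the measure corresponding to the model weight.

Lam, Lu and Russanov \cite{LLR} proved Beckner, Poincar\'e and logarithmic Sobolev inequalities for $\mu_w$ when $-\nabla^2\log w\ge K\,\mathbb I$ with $K>-1$. For homogeneous $w$ they deduced a stability estimate for the Heisenberg Uncertainty Principle (HUP). If $w$ is homogeneous, their condition at $tx$ reads $-\nabla^2\log w(x)\ge t^2K\,\mathbb I$, and $t\to0$ gives log-concavity. So \eqref{H} covers all the homogeneous weights satisfying their condition, apart from the constants on $\mr^n$.

The constants they obtain for homogeneous weights are, after normalization, those of the model weight. In particular the first nonzero eigenvalue of $-\mathbf L_w$ is at least $1$, with equality when $w$ is \emph{partial}, that is, independent of some coordinate. This suggests a question: \emph{is the model weight extremal for the entire spectrum, and is there one geometric reason behind all these comparisons?} We answer both parts affirmatively.

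\medskip

Our first goal is to exhibit the geometric reason. We write $T_\#$ for the push-forward of measures by $T$.

\begin{theorem}\label{T1}
Assume \eqref{H}. There are a surjective map $T:\overline{\mr^n_+}\to\overline\Sigma$ and a constant $c_w>0$ such that
\begin{enumerate}
\item[(i)] $|T(x)-T(\tilde x)|\le|x-\tilde x|$ for all $x,\tilde x$;
\item[(ii)] $|T(x)|=|x|$ and $T(tx)=tT(x)$ for all $x$ and all $t>0$;
\item[(iii)] $T_\#(x_n^\alpha\,dx)=c_w\,w\,dx$.
\end{enumerate}
In particular, $T_\#\mu_\alpha=\mu_w$.
\end{theorem}

Caffarelli \cite{Caf} proved that the optimal transport map from the standard Gaussian measure to a log-concave perturbation of it is $1$-Lipschitz. Kim and Milman \cite{KM} built another contraction by reversing a heat flow. These results apply to $\mu_w$, but they use neither the cone nor the degree. The map of Theorem \ref{T1} starts from $\mu_\alpha$, and by (ii) the same map works when $e^{-|x|^2/2}$ is replaced by any radial factor. The theorem is thus a finite-dimensional form of the Gaussian one. In Subsection \ref{limit} we recover contractions of the Gaussian measure from it by letting $\alpha\to\infty$.

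On the unit sphere, $T$ is a contraction of a hemisphere onto a convex set. Beck and Jerison \cite{BJ} asked for an analogue of Caffarelli's theorem on the hemisphere. Fathi, Fradelizi, Gozlan and Zugmeyer \cite{FFGZ} showed that it fails for log-concave perturbations of the uniform measure. Theorem \ref{T1} gives a weighted analogue that does hold: the target density is the trace of a weight satisfying \eqref{H}, and the source density is $x_n^\alpha$.

The theorem has the following immediate consequence.

\begin{corollary}\label{C1}
Assume \eqref{H}. Let $\Psi(r,s,t)\ge0$ be a Borel function, nondecreasing in $t$. Let $f\in C^1(\mr^n)$ and $g=f\circ T$. Then
\begin{equation}\label{transfer}
\int_{\mr^n_+}\Psi(|x|,g,|\nabla g|)\,x_n^\alpha\,dx\le c_w\int_\Sigma\Psi(|x|,f,|\nabla f|)\,w\,dx,
\end{equation}
with equality if $f$ is radial or if $\Psi$ does not depend on $t$. When $\alpha$ is an integer, Theorem \ref{T1} and \eqref{transfer} also hold with $(\mr^{n+\alpha},dx)$ in place of $(\mr^n_+,x_n^\alpha dx)$, with another constant $c_w$.
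\end{corollary}

Sharp inequalities with radial optimizers therefore pass from the model weight to $w$, and so do stability estimates in terms of an $L^p$ distance to radial functions. For example, the HUP deficit of $g$ is at most $c_w$ times that of $f$, while the squared $L^2$ distance from $g$ to the centered Gaussians is exactly $c_w$ times that from $f$. This explains why the constants found for general homogeneous weights by Cabr\'e, Ros-Oton and Serra \cite{CRS}, by Balogh, Don and Krist\'aly \cite{BDK}, and in \cite{LLR} have the same form as for monomial weights \cite{CR}.

\medskip

Our second goal is to compare the higher eigenvalues. Let $W^{1,2}(\mu_w)$ be the closure of the restrictions to $\Sigma$ of functions in $C_c^\infty(\mr^n)$, for the usual Sobolev norm. For $j\ge0$ set
\begin{equation}\label{minmax}
\lambda_j(w)=\inf_{\substack{E\subset W^{1,2}(\mu_w)\\ \dim E=j+1}}\ \max_{f\in E\setminus\{0\}}\frac{\int_\Sigma|\nabla f|^2\,d\mu_w}{\int_\Sigma f^2\,d\mu_w}.
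\end{equation}
Let $\lambda_0^*\le\lambda_1^*\le\cdots$ be the numbers $k_1+\dots+k_{n-1}+2k_n$, where the $k_i$ are nonnegative integers, listed with multiplicity.

\begin{theorem}\label{T2}
Assume \eqref{H}. The Neumann realization of $-\mathbf L_w$ has discrete spectrum, and
\begin{equation}\label{spec}
\lambda_j(w)\ge\lambda_j(x_n^\alpha)=\lambda_j^*\qquad\text{for all }j\ge0.
\end{equation}
Consequently, for all $t>0$,
\begin{equation}\label{trace}
\sum_{j\ge0}e^{-t\lambda_j(w)}\le\frac1{(1-e^{-t})^{n-1}(1-e^{-2t})}.
\end{equation}
For $1\le j\le n-1$, equality holds in \eqref{spec} if and only if $\Sigma$ and $w$ are invariant under translations along a subspace of dimension $j$. Equality holds in \eqref{spec} for all $j$, or in \eqref{trace} for one $t$, if and only if $w$ is the model weight up to a rotation and a constant factor.
\end{theorem}

Milman \cite{Mil} observed that a measure-preserving contraction can only raise eigenvalues. Together with Caffarelli's theorem, this bounds the $\lambda_j(w)$ from below by the numbers $k_1+\dots+k_n$, and it bounds the sum in \eqref{trace} by $(1-e^{-t})^{-n}$. We know of no better bound for the whole spectrum under \eqref{H}. Theorem \ref{T2} replaces it by the optimal bound at every index. For full monomial weights the spectrum was computed in \cite{LLR2}. The equality statement for $j\le n-1$ is a case of the splitting phenomenon studied in \cite{CZ,DF}, and we include a short proof based on $T$.

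\medskip

Our third goal concerns the cross-section $\Omega=\Sigma\cap\ms^{n-1}$. Define its weighted Neumann eigenvalues $\beta_j(w)$, $j\ge0$, as in \eqref{minmax}, using the spherical gradient, the measure $w\,d\hm^{n-1}$ on $\Omega$, and the closure of the restrictions of smooth functions on $\ms^{n-1}$.

\begin{theorem}\label{T3}
Assume \eqref{H}. Then $\beta_j(w)\ge\beta_j(x_n^\alpha)$ for all $j\ge0$, and
\[
\beta_j(x_n^\alpha)=k(k+n+\alpha-2)\qquad\text{when}\qquad\binom{n+k-2}{n-1}\le j<\binom{n+k-1}{n-1}.
\]
\end{theorem}

For $j=1$ this is the Lichnerowicz bound $\beta_1(w)\ge n+\alpha-1$ given by the curvature-dimension condition (see \cite{BGL}). Theorem \ref{T3} extends it to all eigenvalues.

\medskip

We now describe the method and its origins. The inverse mean curvature flow of a convex hypersurface increases the metric and multiplies the area element by a constant. Run backwards, it therefore gives contractions that preserve normalized area. In the sphere, Gerhardt \cite{Ger} and Makowski and Scheuer \cite{MS} proved that it takes strictly convex hypersurfaces to an equator. This use of the flow is not our idea. We recall it from 2026 preprints on the contraction conjecture of \cite{Mil}, for which we cannot give exact references, and we claim no novelty for the case $\alpha=0$. For integer $\alpha$ one could also apply the unweighted flow to a hypersurface of revolution in higher dimension.

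To treat all real $\alpha$, we view $w$ as a thin convex cone $\{|y|\le\eps\,w(x)^{1/\alpha}\}$ in $\mr^{n+1}$ whose boundary carries the density $|y|^\alpha$. The corresponding flow is singular on $\{y=0\}$. We replace it by a smooth flow which still preserves convexity, and whose error in the measure is bounded by the coarea formula alone. No convergence theorem is needed: we enlarge the cone until it contains a line, split off the line, and use induction on $n$.

The rest of the paper has three parts. Section 2 treats the regularized flow. In Section 3 we construct the contraction and prove Theorem \ref{T1} and Corollary \ref{C1}. Section 4 contains the proofs of Theorems \ref{T2} and \ref{T3}.

\section{A weighted inverse mean curvature flow of convex cones}

\subsection{Notation and standard facts}
Points of $\mr^{n+1}$ are written $X=(x,y)$ with $y\in\mr$. In every dimension, $\sigma$ is the reflection that changes the sign of the last coordinate. In Sections 2 and 3, a \emph{cone} $C$ is a closed convex cone in $\mr^{n+1}$, with nonempty interior and different from $\mr^{n+1}$. A \emph{homogeneous} map is one that is positively homogeneous of degree one. We treat two settings simultaneously:
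\begin{itemize}
\item[(F)] $\alpha=0$, and no symmetry is imposed;
\item[(S)] $\alpha\ge0$, all cones are $\sigma$-invariant, and all maps into their boundaries commute with $\sigma$.
\end{itemize}
Setting (F) is needed only for the induction. With the convention $|y|^0=1$, put
\[
\rho(X)=|y|^\alpha e^{-|X|^2/2},\qquad Z(C)=\int_{\p C}\rho\,d\hm^n,\qquad m_C=\frac{\rho\,\hm^n|_{\p C}}{Z(C)}.
\]
In (S) the hyperplane $\{y=0\}$ meets the interior of $C$, so it meets $\p C$ in a null set. Hence $Z(C)>0$ in both settings. The monotonicity of surface area for convex bodies gives
\begin{equation}\label{area}
\hm^n(\p C\cap B_R)\le\hm^n(\ms^n)R^n.
\end{equation}
We write $C_j\to C$ if $C_j\cap\overline B_1\to C\cap\overline B_1$ in the Hausdorff metric. The measure $\hm^n|_{\p D}$ depends weakly continuously on a convex body $D\subset\mr^{n+1}$ with interior points \cite[Section 4.2]{Sch}. Using \eqref{area} for the tails, we obtain for cones $C_j$ and $C$ that
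\begin{equation}\label{weak}
C_j\to C\quad\Longrightarrow\quad Z(C_j)\to Z(C)\ \text{ and }\ m_{C_j}\to m_C\text{ weakly}.
\end{equation}
The total variation norm of a measure is denoted by $\|\cdot\|$.

Next, define
\[
\eta(C)=\max_{|p|=1}\ \min_{X\in C\cap\ms^n}X\cdot p .
\]
By separation, $\eta(C)>0$ if and only if $C$ contains no line. In that case we call a maximizer $p$ an \emph{axis} of $C$. In (S) an axis satisfies $\sigma p=p$, since otherwise $(p+\sigma p)/|p+\sigma p|$ would give a larger value. We call $C$ \emph{regular} if $\eta(C)>0$ and its \emph{link} $\p C\cap\ms^n$ is a smooth hypersurface of $\ms^n$ with positive principal curvatures.

On the link of a regular cone, $\nu$ denotes the outer unit normal and $\nu_y$ its last coordinate. We write $g$, $h$ and $H$ for the metric, the second fundamental form and the sum of the principal curvatures. In an orthonormal frame $(e_i)$ we have $\nabla_i\nu=h_{ij}e_j$, the tensor $\nabla h$ is totally symmetric (Codazzi), and
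\begin{align}
\nabla_i\nabla_jX&=-h_{ij}\nu-g_{ij}X,\label{gauss}\\
\nabla_i\nabla_jH&=\Delta h_{ij}+Hg_{ij}-H(h^2)_{ij}+\bigl(|h|^2-(n-1)\bigr)h_{ij}.\label{simons}
\end{align}
The second formula is Simons' identity. Under a motion $\p_tX=V\nu$ in $\ms^n$,
\begin{equation}\label{evol}
\begin{gathered}
\p_tg=2Vh,\qquad\p_t\,dA=VH\,dA,\qquad\p_t\nu=-\nabla V-VX,\\
\p_th^i_j=-\nabla^i\nabla_jV-V\bigl((h^2)^i_j+\delta^i_j\bigr).
\end{gathered}
\end{equation}
See \cite[Chapter 2]{GerB}. Finally, in (S) we have $\nu\cdot X=0$ and $\nu\cdot\sigma X\le0$, so that
\begin{equation}\label{sign}
y\,\nu_y\ge0.
\end{equation}

\subsection{The regularized flow}

\begin{proposition}\label{P1}
Let $n\ge2$ and $\eps>0$. In either setting, let $C$ be a regular cone with axis $p$, and let $\eta=\eta(C)$. There are a regular cone $C'\supset C$ and a homogeneous map $\Phi:\p C'\to\p C$ such that
\begin{enumerate}
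\item[(a)] $\min_{X\in C'\cap\ms^n}X\cdot p=\eta/2$;
\item[(b)] $\Phi\circ S$ is $1$-Lipschitz whenever $S:\mr^n\to\p C'$ is $1$-Lipschitz;
\item[(c)] $\|\Phi_\#m_{C'}-m_C\|\le\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $M$ be the link of $C$. Fix $\delta\in(0,1)$, to be chosen in Step 5. Put $z=X\cdot p$ and, if $\alpha>0$,
\[
\ell=y\nu_y+\delta z,\qquad q(X,\nu)=\frac{\alpha\,\nu_y^2}{\ell}.
\]
If $\alpha=0$, put $q=0$. We consider embeddings $X_t:M\to\ms^n$ solving
\begin{equation}\label{flow}
\p_tX=V\nu,\qquad V=\frac1F,\qquad F=H+q(X,\nu),\qquad X_0=\mathrm{id}.
\end{equation}
For $\delta=0$, the function $F$ would be the mean curvature associated with the density $|y|^\alpha$.

Fix a geodesic ball $B(o,r_0)\subset C\cap\ms^n$, and write the hypersurfaces as graphs $r=u$ over $\ms^{n-1}$ in geodesic polar coordinates at $o$. Then \eqref{flow} is equivalent to
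\begin{equation}\label{scalar}
\p_tu=\frac vF,\qquad v=\sqrt{1+\frac{|Du|^2}{\sin^2u}},\qquad F=-a^{ij}D_{ij}u+b.
\end{equation}
Here $(a^{ij})$ is positive definite, and $a^{ij}$ and $b$ are smooth functions of the point, of $u$ and of $Du$, as long as $0<u<\pi$ and (for $\alpha>0$) $\ell>0$. The equation is strictly parabolic where $F>0$, so it has a unique smooth solution for a short time. In (S), $q(\sigma X,\sigma\nu)=q(X,\nu)$, and uniqueness shows that $X_t$ commutes with $\sigma$.

Let $[0,\tau)$ be the maximal interval on which the solution is smooth and $M_t=X_t(M)$ is the link of a regular cone $C_t$ with $z>\eta/2$ on $C_t\cap\ms^n$. The cones $C_t$ increase with $t$. Below, $\Lambda$ and the constants in $O(\cdot)$ may depend on $n,\alpha,\delta$ and $C$, but not on $t\in[0,\tau)$.

If $\alpha>0$, then $\delta\eta/2\le\ell\le2$ by \eqref{sign}, and the gradients $q_X,q_\nu\in\mr^{n+1}$ are $O(|\nu_y|)$. Thus in all cases
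\begin{equation}\label{qbound}
0\le q\le\min\{\Lambda,V^{-1}\},\qquad|q_X|+|q_\nu|\le\Lambda\sqrt q .
\end{equation}

\smallskip
\emph{Step 1: The weighted area.} Let $a_t$ be the pull-back to $M$ of the measure $|y|^\alpha dA$ on $M_t$. If $\alpha=0$, then $a_t=e^ta_0$. Let $\alpha>0$. Since $X_t$ is injective and commutes with $\sigma$, the null subset of $M$ on which $y=0$ does not depend on $t$. Off this set,
\[
\p_ta_t=V\Bigl(H+\frac{\alpha\nu_y}y\Bigr)a_t=a_t+V\Bigl(\frac{\alpha\nu_y}y-q\Bigr)a_t .
\]
By \eqref{sign},
\[
0\le\frac{\alpha\nu_y}y-q=\frac\alpha{|y|}\cdot\frac{|\nu_y|\,\delta z}{|y||\nu_y|+\delta z}\le\frac\alpha{|y|}\min\Bigl\{1,\frac\delta{|y|}\Bigr\}.
\]
The hypersurfaces $M_t$ are pairwise disjoint, and $V\,dA\,dt$ is the volume element of the region they sweep out. Therefore
\begin{equation}\label{mass}
e^{-t}a_t\ge a_0,\qquad\|e^{-t}a_t-a_0\|\le\omega(\delta):=\alpha\int_{\ms^n}|y|^{\alpha-1}\min\Bigl\{1,\frac\delta{|y|}\Bigr\}\,d\hm^n .
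\end{equation}
As $|y|^{\alpha-1}$ is integrable, $\omega(\delta)\to0$ when $\delta\to0$. For $\alpha=0$, \eqref{mass} holds with $\omega=0$. The masses $\|a_t\|$ are bounded by \eqref{area}, so the first inequality in \eqref{mass} gives $\tau<\infty$.

\smallskip
\emph{Step 2: Bounds for the speed.} Let $\mathcal L=\p_t-V^2(\Delta+q_\nu\cdot\nabla)$. From $\p_tV=-V^2\p_tF$ and \eqref{evol} we get
\begin{equation}\label{LV}
\mathcal LV=V^3\bigl(|h|^2+n-1+q_\nu\cdot X-q_X\cdot\nu\bigr).
\end{equation}
At a spatial minimum of $V$, this gives $\p_tV\ge V^3\bigl(H^2/(n-1)-\Lambda\bigr)$. Since $H=V^{-1}-q$, the right side is positive when $V$ is small. Hence $V$ has a positive lower bound.

For the upper bound, note that $V|h|\le VH\le1$ by convexity. By \eqref{gauss}, \eqref{qbound} and \eqref{LV},
\begin{align*}
\frac{\mathcal LV}V&\le1+(n-1)V^2+\Lambda V^{3/2},\\
\mathcal Lz&=(V+V^2H)\,\nu\cdot p+(n-1)V^2z-V^2q_\nu\cdot\nabla z\\
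&\ge(n-1)V^2z-2V-\Lambda V^{3/2}.
\end{align*}
As in Tso's argument \cite{Tso}, consider $Q=V/(z-\eta/4)$. We have $\eta/4\le z-\eta/4\le1$. At a spatial maximum of $Q$,
\[
\p_t\log Q\le\frac{\mathcal LV}V-\frac{\mathcal Lz}{z-\eta/4}\le-\frac{(n-1)\eta}4V^2+\Lambda\bigl(1+V^{3/2}\bigr),
\]
which is negative when $Q$ is large. We conclude that
\begin{equation}\label{Fbound}
\Lambda^{-1}\le F\le\Lambda\quad\text{and}\quad0<h\le\Lambda g\qquad\text{on }[0,\tau).
\end{equation}

\smallskip
\emph{Step 3: Strict convexity.} This step is the reason for our choice of $q$. The gradient terms are handled as in the tensor maximum principle of Andrews \cite{And}.

Let $\kappa=\kappa(t)>0$ be the minimum over $M_t$ of the smallest principal curvature. At a point where it is attained, take a principal frame with curvatures $\kappa=\kappa_1\le\dots\le\kappa_{n-1}$, and let $J=\{j:\kappa_j>\kappa\}$. The tensor $h-\kappa g$ is nonnegative on $M_t$, so its first derivatives vanish on its kernel. With the Codazzi equations this gives
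\begin{equation}\label{first}
\nabla_1h_{jj}=0\quad(j\notin J),\qquad\nabla_1h_{1j}=\nabla_jh_{11}=0\quad(\text{all }j).
\end{equation}
Transport the frame in parallel along the geodesic with direction $e_j$ and arclength $s$. For $c\in\mr$, the value of $h-\kappa g$ on $e_1+cse_j$ is nonnegative and vanishes at $s=0$. Its second derivative at $s=0$ is therefore nonnegative:
\[
\nabla_j\nabla_jh_{11}+4c\,\nabla_1h_{jj}+2c^2(\kappa_j-\kappa)\ge0.
\]
Choose $c=-\nabla_1h_{jj}/\kappa_j$ and sum over $j$. We obtain
\begin{equation}\label{second}
\Delta h_{11}\ge2\sum_{j\in J}\frac{(\nabla_1h_{jj})^2}{\kappa_j}.
\end{equation}

Now let primes denote derivatives at our point along the geodesic of $M_t$ with direction $e_1$. By \eqref{gauss} and \eqref{first},
\[
X'=e_1,\qquad X''=-X-\kappa\nu,\qquad\nu'=\kappa e_1,\qquad\nu''=-\kappa X-\kappa^2\nu .
\]
If $\alpha>0$, it follows that $\ell''=-\ell+O(\kappa)$ and that $\theta=\ell'/\ell$ is bounded. Hence
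\begin{equation}\label{qder}
q'=-q\theta+\zeta\quad\text{with }\zeta=O(\kappa),\qquad q''=q+2q\theta^2+O(\kappa).
\end{equation}
If $\alpha=0$, this holds with $\theta=\zeta=0$. By \eqref{simons} and \eqref{Fbound}, $H''=\Delta h_{11}+H+O(\kappa)$. Thus $F''=\Delta h_{11}+F+2q\theta^2+O(\kappa)$, and \eqref{evol} yields
\[
F^2\,\p_th^1_1=F''-\frac{2(F')^2}F-F(1+\kappa^2)=\Delta h_{11}+2q\theta^2-\frac{2(F')^2}F+O(\kappa).
\]
By \eqref{first} and \eqref{qder}, $F'=\sum_{j\in J}\nabla_1h_{jj}-q\theta+\zeta$. Since $1\notin J$, we also have $\sum_{j\in J}\kappa_j+q+\kappa\le F$. The Cauchy--Schwarz inequality gives
\[
\frac{(F')^2}F\le\sum_{j\in J}\frac{(\nabla_1h_{jj})^2}{\kappa_j}+q\theta^2+\frac{\zeta^2}\kappa .
\]
Combining this with \eqref{second} and \eqref{Fbound}, we find $\p_th^1_1\ge-\Lambda\kappa$. The function $\kappa(t)$ is locally Lipschitz, being the minimum of the smooth function $h(e,e)/g(e,e)$ over the compact set of tangent directions of $M$. Wherever it is differentiable, its derivative equals $\p_th_1^1$ at a minimizing direction. Therefore
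\begin{equation}\label{convex}
\kappa(t)\ge e^{-\Lambda t}\kappa(0)\qquad\text{on }[0,\tau).
\end{equation}

\smallskip
\emph{Step 4: The final time.} Since $B(o,r_0)\subset C_t$, we have $v^{-1}\sin u=-\nu\cdot o\ge\sin r_0$. So $u$ stays away from $0$ and $\pi$, and $Du$ is bounded. By \eqref{Fbound}, $D^2u$ and $\p_tu$ are bounded and \eqref{scalar} is uniformly parabolic. Its right side is a convex function of $D^2u$ on $\{F>0\}$.

Krylov's theorem \cite[Section 5.5]{Kry} gives interior H\"older estimates for $D^2u$ and $\p_tu$, in terms of these bounds, for smooth uniformly parabolic equations which are convex in $D^2u$. Schauder estimates then bound all derivatives of $u$ on $[\tau/2,\tau)$. The solution thus extends smoothly to $t=\tau$, and $C'=C_\tau$ is regular by \eqref{convex}. If $z>\eta/2$ held on all of $C'\cap\ms^n$, short-time existence would contradict the maximality of $\tau$. This proves (a).

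\smallskip
\emph{Step 5: The map.} Define $\Phi(rX_\tau(\xi))=r\xi$ for $r\ge0$ and $\xi\in M$. This is a homogeneous Lipschitz map. The metric of $\p C_t\setminus\{0\}$ is $dr^2+r^2g_t$, and $\p_tg=2Vh\ge0$. Hence $\Phi$ does not increase the length of Lipschitz curves. Applying this to the images of segments under $S$ gives (b).

In polar coordinates, $m_{C_t}$ is the product of $a_t/\|a_t\|$ and a radial probability measure independent of $t$. By \eqref{mass},
\[
\|\Phi_\#m_{C'}-m_C\|=\Bigl\|\frac{a_\tau}{\|a_\tau\|}-\frac{a_0}{\|a_0\|}\Bigr\|\le\frac{2\,\omega(\delta)}{\|a_0\|}.
\]
This bound does not involve $\Lambda$ or $\tau$. So (c) holds if $\delta$ is small enough.
\end{proof}

\section{Contractions onto homogeneous weights--Proofs of Theorem \ref{T1} and Corollary \ref{C1}}

\subsection{Boundaries of convex cones}
Let $\gamma_\alpha$ be the probability measure on $\mr^n$ proportional to $|x_n|^\alpha e^{-|x|^2/2}dx$. We will use the following consequence of the Arzel\`a--Ascoli theorem.
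\begin{itemize}
\item[(A)] If $T_j$ are homogeneous $1$-Lipschitz maps from $\mr^n$ to a Euclidean space and $(T_j)_\#\gamma_\alpha\to m$ weakly, then a subsequence converges locally uniformly to a homogeneous $1$-Lipschitz map $T$ with $T_\#\gamma_\alpha=m$.
\end{itemize}
The limit inherits the symmetries of the $T_j$. Its values lie in the support of $m$, because $\gamma_\alpha$ has full support.

\begin{proposition}\label{P2}
Let $n\ge1$. In either setting, for every cone $C\subset\mr^{n+1}$ there is a homogeneous $1$-Lipschitz map $T_C:\mr^n\to\p C$ with $(T_C)_\#\gamma_\alpha=m_C$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P2}]
We use induction on $n$, for both settings together. If $n=1$, then $\p C$ consists of two rays with unit directions $a$ and $b$, and in (S) we have $b=\sigma a$. The map equal to $sa$ for $s\ge0$ and to $|s|b$ for $s\le0$ has the required properties. Now let $n\ge2$.

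\smallskip
\emph{Case 1: $C$ contains a line.} In (S) the subspace $C\cap(-C)$ is $\sigma$-invariant, so it contains a unit vector $e$ with $\sigma e=\pm e$. In (F), let $e$ be any unit vector of this subspace. In (F), or if $\sigma e=e$, we may rotate so that $C=\mr\times C_1$, where $C_1\subset\mr^n$ is a cone of the same setting; in (S) the rotation is chosen to fix the last coordinate. Take $T_C=\mathrm{id}\times T_{C_1}$. If $\sigma e=-e$, then $C=C_1\times\mr$. Take $T_C=T_{C_1}\times\mathrm{id}$, with $T_{C_1}$ given by setting (F). In each case $\gamma_\alpha$ and $m_C$ are product measures with the same one-dimensional factor, so $T_C$ is as required.

\smallskip
\emph{Case 2: $C$ is regular.} Fix $\eps>0$ and put $C_0=C$. Repeated use of Proposition \ref{P1} gives regular cones $C_0\subset C_1\subset\cdots$, with axes $p_j$, and maps $\Phi_j:\p C_j\to\p C_{j-1}$ such that
\begin{equation}\label{chain}
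\|(\Phi_j)_\#m_{C_j}-m_{C_{j-1}}\|\le2^{-j}\eps .
\end{equation}
Let $C_\infty$ be the closure of $\bigcup_jC_j$. It lies in $\{X\cdot p\ge0\}$ for any limit point $p$ of $(p_j)$. So it is a cone in our sense, and $C_j\to C_\infty$.

By Proposition \ref{P1}(a), the Hausdorff distance between $C_j\cap\ms^n$ and $C_{j+1}\cap\ms^n$ is at least $\eta(C_j)/2$. These compact sets converge, so $\eta(C_j)\to0$. Since $\eta(C_\infty)\le\eta(C_j)$, the cone $C_\infty$ contains a line. Case 1 provides $T_{C_\infty}$.

Let $\pi_j$ be the nearest-point projection onto $C_j$. It is homogeneous and $1$-Lipschitz, it commutes with $\sigma$ in (S), and it maps $\p C_\infty$ into $\p C_j$. We claim that
\begin{equation}\label{proj}
\|(\pi_j)_\#m_{C_\infty}-m_{C_j}\|\to0 .
\end{equation}
We have $|\pi_j(X)-X|\le d_j|X|$ on $C_\infty$, where $d_j\to0$. Let $j$ be so large that $d_j\le1/2$. If $\nu$ is an outer unit normal to $C_j$ at $X\in\p C_j$, then $\pi_j(\nu)=0$, and so $\nu\notin C_\infty$. The ray $\{X+s\nu:s\ge0\}$ therefore meets $\p C_\infty$. Since this ray projects to $X$, the map $\pi_j:\p C_\infty\to\p C_j$ is onto. A $1$-Lipschitz map does not increase $\hm^n$, so
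\[
\tilde m_j:=(\pi_j)_\#\bigl((\rho\circ\pi_j)\,\hm^n|_{\p C_\infty}\bigr)\ge\rho\,\hm^n|_{\p C_j}=Z(C_j)\,m_{C_j}.
\]
On $\p C_\infty$ we have $\rho\circ\pi_j\to\rho$ pointwise and $\rho\circ\pi_j\le|X|^\alpha e^{-|X|^2/8}$. By dominated convergence,
\[
\|\tilde m_j-Z(C_\infty)(\pi_j)_\#m_{C_\infty}\|\to0 .
\]
In particular $\|\tilde m_j\|\to Z(C_\infty)$. By \eqref{weak},
\[
\|\tilde m_j-Z(C_j)m_{C_j}\|=\|\tilde m_j\|-Z(C_j)\to0,
\]
and \eqref{proj} follows.

The map $S_j=\Phi_1\circ\dots\circ\Phi_j\circ\pi_j\circ T_{C_\infty}$ is homogeneous, and it is $1$-Lipschitz by Proposition \ref{P1}(b). By \eqref{chain} and \eqref{proj}, $\|(S_j)_\#\gamma_\alpha-m_C\|\le2\eps$ for large $j$. Letting $\eps\to0$ and applying (A), we obtain $T_C$.

\smallskip
\emph{Case 3: $C$ contains no line.} Let $p$ be an axis. Then $C$ is the cone over the convex body $D=C\cap\{X\cdot p=1\}$. Within this hyperplane, $D$ is a Hausdorff limit of smooth convex bodies $D_k$ with positive curvatures \cite[Section 3.4]{Sch}. In (S), replace $D_k$ by $\frac12(D_k+\sigma D_k)$, which has the same properties. The cones over the $D_k$ are regular and converge to $C$. We conclude by Case 2, \eqref{weak} and (A).
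\end{proof}

\subsection{Proofs of Theorem \ref{T1} and Corollary \ref{C1}}

\begin{proof}[Proof of Theorem \ref{T1}]
We first show that, up to a constant factor,
\begin{equation}\label{phi}
w=\varphi^\alpha,\qquad\text{with $\varphi$ positive, concave and homogeneous on $\Sigma$}.
\end{equation}
If $\alpha>0$, let $\varphi=w^{1/\alpha}$. The set $\{\varphi\ge1\}$ is convex and contains $x/\varphi(x)$ and $\tilde x/\varphi(\tilde x)$. It therefore contains $(x+\tilde x)/(\varphi(x)+\varphi(\tilde x))$. So $\varphi$ is superadditive, and hence concave.

If $\alpha=0$, log-concavity and scale invariance give $w(x+t\tilde x)^2\ge w(x)w(\tilde x)$ for all $t>0$. Letting $t\to0$ shows that $w(x)\ge w(\tilde x)$, so $w$ is constant. We then take $\varphi=\operatorname{dist}(\cdot,\p\Sigma)$, which is finite because $\Sigma\ne\mr^n$. This proves \eqref{phi}. Since $\varphi$ has an affine majorant and is homogeneous, $\varphi(x)\le\Lambda|x|$ for some $\Lambda$.

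For $0<\eps\le1$, consider the $\sigma$-invariant cone
\[
C_\eps=\overline{\{(x,y):x\in\Sigma,\ |y|<\eps\varphi(x)\}},
\]
and let $P(x,y)=x$. The boundary of $C_\eps$ consists of the graphs of $\pm\eps\varphi$ and a subset of $\{x\in\p\Sigma,\ |y|\le\eps\Lambda|x|\}$. The latter has $\rho\,\hm^n$-measure $O(\eps^{\alpha+1})$. On each graph, the image of $\rho\,\hm^n$ under $P$ is
\[
\eps^\alpha\,w(x)\sqrt{1+\eps^2|\nabla\varphi|^2}\;e^{-(|x|^2+\eps^2\varphi^2)/2}\,dx .
\]
By \eqref{area} for $\eps=1$, we have $\int_{\Sigma\cap B_R}\sqrt{1+|\nabla\varphi|^2}\,dx=O(R^n)$. Dominated convergence now gives $\|P_\#m_{C_\eps}-\mu_w\|\to0$ as $\eps\to0$.

Let $T_{C_\eps}$ be given by Proposition \ref{P2} in setting (S). The maps $P\circ T_{C_\eps}$ are homogeneous, $1$-Lipschitz and even in $x_n$. By (A) there is a map $T:\mr^n\to\overline\Sigma$ with the same three properties and with $T_\#\gamma_\alpha=\mu_w$. Since it is even in $x_n$, its restriction to $\overline{\mr^n_+}$ satisfies $T_\#\mu_\alpha=\mu_w$.

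As $T(0)=0$, we have $|T(x)|\le|x|$. Under both $\mu_\alpha$ and $\mu_w$, the law of $|x|$ is proportional to $r^{n+\alpha-1}e^{-r^2/2}dr$. Hence
\[
\int|T(x)|\,d\mu_\alpha=\int|x|\,d\mu_w=\int|x|\,d\mu_\alpha ,
\]
and by continuity $|T(x)|=|x|$ everywhere. We may then cancel the Gaussian factor in $T_\#\mu_\alpha=\mu_w$, which gives (iii). The image of $T$ is closed by (ii) and has full $\mu_w$-measure, so it equals $\overline\Sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
By (i), $g$ is locally Lipschitz and
\begin{equation}\label{grad}
|\nabla(f\circ T)|\le|\nabla f|\circ T\quad\text{almost everywhere}.
\end{equation}
If $f$ is radial, then $f\circ T=f$ by (ii), and \eqref{grad} is an equality. Now \eqref{transfer} and its equality cases follow from (ii) and (iii). If $\alpha$ is an integer, compose $T$ with the map
\[
\mr^{n-1}\times\mr^{\alpha+1}\ni(x',\xi)\longmapsto(x',|\xi|).
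\]
This map satisfies (i) and (ii) and carries Lebesgue measure to a multiple of $x_n^\alpha dx$.
\end{proof}

\subsection{The limit of large degree}\label{limit}
Let $W\ge0$ be a finite convex function on $\mr^{n-1}$, and let $\gamma$ be the standard Gaussian measure there. Let $m$ be the probability measure proportional to $e^{-W}\gamma$. We check that Theorem \ref{T1} yields a contraction from $\gamma$ to $m$.

Write $x=(x',x_n)$. For large $\alpha$, the function
\[
\varphi(x)=x_n\Bigl(1-\frac1\alpha W\bigl(\sqrt\alpha\,x'/x_n\bigr)\Bigr)
\]
is concave on $\mr^n_+$, and $w=\varphi^\alpha$ satisfies \eqref{H} on $\Sigma=\{\varphi>0\}$. Realize $\mu_\alpha$ as the law of $(G,\sqrt\alpha R_\alpha)$, where $G$ has law $\gamma$ and $R_\alpha\to1$ in probability. At this random point, the ratio $w\mathbf 1_\Sigma/x_n^\alpha$ lies in $[0,1]$ and tends to $e^{-W(G)}$ in probability. So the $x'$-marginal of $\mu_w$ tends to $m$.

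Let $S_\alpha(x')$ consist of the first $n-1$ coordinates of $T(x',\sqrt\alpha)$. This map is $1$-Lipschitz, and by homogeneity the above marginal is the law of $R_\alpha S_\alpha(G/R_\alpha)$. It follows that $(S_\alpha)_\#\gamma\to m$ weakly, and in particular that $S_\alpha(0)$ stays bounded. A subsequence of $(S_\alpha)$ thus converges to a $1$-Lipschitz map carrying $\gamma$ to $m$. This argument says nothing about the optimal transport map.

\section{Spectral comparison--Proofs of Theorem \ref{T2} and Theorem \ref{T3}}

Both proofs apply Milman's contraction principle \cite{Mil} to the map of Theorem \ref{T1}.

\begin{proof}[Proof of Theorem \ref{T2}]
The operator $Uf=f\circ T$ is a linear isometry of $L^2(\mu_w)$ into $L^2(\mu_\alpha)$. If $f\in C_c^\infty(\mr^n)$, then $Uf$ is Lipschitz with compact support. It therefore belongs to $W^{1,2}(\mu_\alpha)$, by even reflection and mollification. By \eqref{grad} and approximation, $U$ maps $W^{1,2}(\mu_w)$ into $W^{1,2}(\mu_\alpha)$, and
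\begin{equation}\label{U}
|\nabla Uf|\le U|\nabla f|\quad\text{almost everywhere},\qquad f\in W^{1,2}(\mu_w).
\end{equation}
So $U$ preserves the dimension of subspaces and does not increase Rayleigh quotients. By \eqref{minmax}, $\lambda_j(w)\ge\lambda_j(x_n^\alpha)$.

The products of Hermite and Laguerre polynomials
\[
\mathrm{He}_{k_1}(x_1)\cdots\mathrm{He}_{k_{n-1}}(x_{n-1})\,L_{k_n}^{(\frac{\alpha-1}2)}\bigl(x_n^2/2\bigr)
\]
form an orthogonal basis of $L^2(\mu_\alpha)$. They solve the eigenvalue equation of the model weight with eigenvalue $k_1+\dots+k_{n-1}+2k_n$. They lie in $W^{1,2}(\mu_\alpha)$ and, being even in $x_n$, produce no boundary term on integration by parts. Hence $\lambda_j(x_n^\alpha)=\lambda_j^*$. This proves \eqref{spec} and \eqref{trace}. Since $\lambda_j(w)\to\infty$, the spectrum is discrete.

Let $1\le j\le n-1$, so that $\lambda_j^*=1$. If $\Sigma$ and $w$ are invariant along a subspace of dimension $j$, then $\mu_w$ has a standard Gaussian factor on that subspace. The affine functions of this factor show that $\lambda_j(w)\le1$.

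Conversely, suppose that $\lambda_j(w)=1$. Then there is a space $E$ of dimension $j$ consisting of eigenfunctions with eigenvalue $1$. For $f\in E$, the function $Uf$ has mean zero and
\[
\int|\nabla Uf|^2\,d\mu_\alpha\le\int|\nabla f|^2\,d\mu_w=\int(Uf)^2\,d\mu_\alpha .
\]
By the description of the model spectrum, $Uf=a\cdot x$ for some $a\in\mr^{n-1}\times\{0\}$, and equality holds in \eqref{U}. Thus $|\nabla f|=|a|$ almost everywhere. As $\Sigma$ is convex, $f$ extends to an $|a|$-Lipschitz function on $\overline\Sigma$, and $f(T(x))=a\cdot x$ for all $x$ by continuity.

The vectors $a$ obtained in this way form a subspace $L$ of dimension $j$. Given $x,\tilde x\in L$, take $a=x-\tilde x$ and the corresponding $f$. Then
\[
|x-\tilde x|^2=f(T(x))-f(T(\tilde x))\le|x-\tilde x|\,|T(x)-T(\tilde x)| .
\]
So $T|_L$ is an isometry fixing the origin, and is therefore linear. The convex cone $\overline\Sigma$ contains the subspace $T(L)$, whence $\Sigma+T(L)=\Sigma$. A positive concave function on a line is constant, so by \eqref{phi} the weight $w$ is invariant along $T(L)$.

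Finally, equality in \eqref{trace} for one $t$ is equivalent to equality in \eqref{spec} for all $j$. Equality for $j=n-1$ forces $\Sigma$ to be a half-space $\{x\cdot e>0\}$ and $w$ to be a multiple of $(x\cdot e)^\alpha$. The converse is clear.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Theorem \ref{T1}, $T$ maps the closed upper hemisphere onto $\overline\Omega$. It does not increase chordal distances, and hence does not increase geodesic distances. By (ii), (iii) and polar coordinates, it carries $x_n^\alpha\,d\hm^{n-1}$ to $c_w\,w\,d\hm^{n-1}$. The argument leading to \eqref{U} applies with spherical gradients and gives $\beta_j(w)\ge\beta_j(x_n^\alpha)$.

It remains to compute the model eigenvalues. In the coordinates $x'=(x_1,\dots,x_{n-1})$, the weighted Laplacian of the hemisphere is
\[
\mathcal A=\sum_{i,j=1}^{n-1}(\delta_{ij}-x_ix_j)\,\p_i\p_j-(n-1+\alpha)\,x'\cdot\nabla .
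\]
Polynomials in $x'$ are dense in $L^2(x_n^\alpha d\hm^{n-1})$. As functions on the sphere they are even in $x_n$, so they satisfy the Neumann condition, and $\mathcal A$ is symmetric on them.

Let $\mathcal P_k$ be the space of such polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. The operator $-\mathcal A$ preserves $\mathcal P_k$ and acts on $\mathcal P_k/\mathcal P_{k-1}$ as multiplication by
\[
k(k-1)+(n-1+\alpha)k=k(k+n+\alpha-2).
\]
By symmetry, it acts by the same scalar on the orthogonal complement of $\mathcal P_{k-1}$ in $\mathcal P_k$. These complements span a dense subspace, and $\dim\mathcal P_k=\binom{n+k-1}{n-1}$. The formula for $\beta_j(x_n^\alpha)$ follows.
\end{proof}

\end{document}
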